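# Asymptotically tight bounds for nested solutions of the bi-objective uncapacitated facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parametric procedure of Myung, Kim and Tcha for maximizing net profit and profitability yields plans that are ordered by investment but need not be nested. We ask how well nested plans, the initial segments of a ranking of the sites, can approximate in both objectives every plan whose net rate of return is at least $h$. As $h\to\infty$, the best worst-case factor for one ranking tends to $\psi=1.7548\ldots$, the real root of $\psi(\psi-1)^2=1$. The whole parametric list has worst-case factor 2. For a fixed number $k$ of rankings and $h\to0$, the best factor is $(1+o(1))h^{-1/(2k)}$. As $\varepsilon\to0$, the number of rankings necessary and sufficient for factor $1+\varepsilon$ is $(1+o(1))(2\varepsilon)^{-1}\ln((1+1/h)/\varepsilon)$. The lower bounds hold with a single customer and unlimited computation.

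*Keywords:* Location; Bi-objective; Profitability; Incremental solutions; Worst-case analysis

## 1. Introduction

Myung, Kim and Tcha [10] introduced the bi-objective uncapacitated facility location problem (BUFLP), in which a firm maximizes both its net profit and the profitability of its investment. They generate efficient solutions by multiplying all fixed costs by a parameter $\theta$, and prove that the investment never increases with $\theta$. In their numerical example more is true: the solutions open the sites $\{1,2,3\}$, $\{1,2\}$ and $\{1\}$. Their discussion of the experiments cautions, however, that the number of open facilities need not fall with $\theta$.

The difference matters because fixed costs are sunk. With nested solutions, a firm can start from a small and highly profitable plan and expand without abandoning a facility. The solutions then form a single priority list of sites, as in capital budgeting. We study how far monotonicity of the investment can be strengthened to inclusion of the plans.

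Nested solutions are well studied for other location objectives; see Mettu and Plaxton [9], Plaxton [12] and Lin et al. [8]. Chrobak et al. [5] use online bidding to show that matching the optimal median costs with nested sets requires a factor of exactly 4 in the number of facilities. Arutyunova and Röglin [1] determine the price of nesting for two clustering objectives. Bernstein et al. [3] and Disser et al. [6] treat maximization under a growing cardinality bound. These papers compare with a single-objective optimum at each value of a parameter. A profitability objective behaves differently, since a plan may be replaced by a much larger one with a similar rate of return. Return on investment has been studied further in location models [4], but we know of no bounds on nested solutions for the BUFLP.

When rates of return are high, the standard doubling argument gives a factor of 2 in both objectives. This is also the worst-case factor of the entire parametric list. We show that, in the limit of high rates, one ranking achieves $1.7548\ldots$ and no smaller factor can be guaranteed. We also find the asymptotic loss at low rates, and the number of rankings needed for high accuracy. Two ideas come from earlier work. Taking each step as large as the guarantee allows is the greedy scaling of [6], and driving a recurrence to infeasibility is the usual lower-bound method for bidding problems [5].

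Section 2 defines the measure of approximation. Section 3 treats one ranking, and Section 4 illustrates its lower bound. Section 5 treats several rankings and low rates of return. Section 6 states what remains open.

## 2. Model formulation

We use the data of [10]: sites $I=\{1,\dots,m\}$, customers $J$, demands $D_j$, price $p$, unit costs $t_{ij}\ge0$ and fixed costs $f_i>0$. Customers may be left unserved. Both objectives favor the best assignment to the open sites, so a solution is described by a nonempty set $S\subseteq I$. Let

$$CI(S)=\sum_{j\in J}\max_{i\in S}\max\{0,(p-t_{ij})D_j\},\qquad IN(S)=\sum_{i\in S}f_i .$$

The objectives are the net profit and the net rate of return,

$$\pi(S)=CI(S)-IN(S),\qquad r(S)=\pi(S)/IN(S).$$

A *plan* is a set with positive profit. Thus we take the minimum profit level of [10] small enough to exclude only unprofitable sets. Given a hurdle rate $h>0$, a plan is *admissible* if $r(S)\ge h$.

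For $a,b\ge1$, a set $A$ *$(a,b)$-covers* a plan $S$ if

$$\pi(A)\ge\pi(S)/a\quad\text{and}\quad r(A)\ge r(S)/b .$$

When $a=b=\alpha$ we say that $A$ *$\alpha$-covers* $S$. This is the usual notion for approximate efficient sets [11].

A *ranking* is an ordering of the sites, and a *prefix* is one of its initial segments. The members of any nested family are prefixes of some ranking. A collection of rankings *achieves* $(a,b)$ if every admissible plan is $(a,b)$-covered by a prefix of one of them. Define

$$\alpha_k(h)=\inf\{\alpha\ge1:\text{ every instance has $k$ rankings that achieve }(\alpha,\alpha)\}.$$

Our lower bounds use one customer. In that case the values $CI(\{i\})$ can be any positive numbers, and we number the sites so that these values increase. Then $CI(A)=CI(\{j\})$, where $j=\max A$ is called the *top site* of $A$.

The first lemma measures the damage done by earlier investments. For $d>1$ and $\rho>0$, put

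$$\sigma(d,\rho)=\frac{d-1}{1+d/\rho},$$

which increases with $\rho$.

**Lemma 1.** *Let $S$ be a plan, and let $A\supseteq S$ satisfy $IN(A)\le IN(S)+E$.*

(i) *We have $\pi(A)\ge\pi(S)-E$. If $E\le\pi(S)$, then also $r(A)\ge(\pi(S)-E)/(IN(S)+E)$.*

(ii) *The inequality $(\pi(S)-E)/(IN(S)+E)\ge r(S)/d$ is equivalent to $E\le\sigma(d,r(S))\,IN(S)$. When it holds, $A$ $d$-covers $S$.*

**Proof.** Part (i) follows from $CI(A)\ge CI(S)$. For (ii), put $s=E/IN(S)$ and $\rho=r(S)$. The inequality $(\rho-s)/(1+s)\ge\rho/d$ rearranges to $s(d+\rho)\le\rho(d-1)$. It also implies $\pi(S)-E\ge\rho\,IN(S)/d=\pi(S)/d$. Now apply (i). □

## 3. Generating a single ranking

For comparison, we first record the guarantee of the procedure in [10]. It solves

$$(P^\theta)\qquad\max_S\ CI(S)-\theta\,IN(S)$$

for all $\theta$ between 1 and the maximum of $CI/IN$. The bound below is a form of the known factor 2 for weighted sums in bi-objective minimization [2,7], applied to $1/\pi$ and $1/r$.

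**Lemma 2.** *The solutions of $(P^\theta)$ 2-cover every plan. For every $h$, no smaller factor can be guaranteed for the admissible plans, even if we may use all sets of sites drawn from these solutions.*

**Proof.** Given a plan $S$, let $A$ be optimal at $\theta=1+r(S)/2$. Then

$$\pi(A)-\tfrac12r(S)\,IN(A)\ge\tfrac12\pi(S),$$

so $A$ 2-covers $S$.

For the converse, fix $1/2<\gamma<1$ and a small $\delta>0$. Take one customer and three sites whose pairs (fixed cost, profit) are $(\delta,\gamma h)$, $(1,h)$ and $(1/\delta,\gamma h/\delta)$. An optimal solution of $(P^\theta)$ opens at most one site. For small $\delta$, site 3 is strictly better than site 2 when $\theta-1\le h/2$, and site 1 is strictly better than site 2 when $\theta-1\ge h/2$. So site 2 is never opened. The set $\{1\}$ has profit $\gamma h$, and the sets $\{3\}$ and $\{1,3\}$ have rate at most $\gamma h$. Covering $\{2\}$ therefore requires the factor $1/\gamma$. □

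For $b>1$, define

$$g(b)=1+\frac1{b(b-1)},\qquad G(b,h)=(h+b)\left[\frac1{h(b-1)}+\frac{b-1}{b(h+1)}\right].$$

Since $g(b)=1/(b-1)+(b-1)/b$, we have

$$\frac{h+b}{h+1}\,g(b)\le G(b,h)\le\frac{h+b}{h}\,g(b).\tag{1}$$

The following procedure builds a nested family $A_1\subseteq A_2\subseteq\cdots$. The number $E_l$ is an upper bound on the investment in $A_l$, and $Q_l$ is a lower bound on its profit.

**Algorithm** *rank*;
**begin**
 $E_0:=0$; $Q_0:=0$; $A_0:=\emptyset$; $l:=1$;
 **while** some admissible plan has profit above $aQ_{l-1}$ **do**
 **begin**
  let $T_l$ be such a plan of highest rate, and set $\rho_l:=r(T_l)$;
  let $S_l$ be a plan of greatest profit subject to

$$\pi(S)-E_{l-1}\ge\frac{\rho_l}{b}\,\bigl(IN(S)+E_{l-1}\bigr);\tag{2}$$

  $A_l:=A_{l-1}\cup S_l$; $E_l:=E_{l-1}+IN(S_l)$; $Q_l:=\pi(S_l)-E_{l-1}$;
  $l:=l+1$;
 **end**;
**end**;

**Theorem 3.** *If $b>1$ and $a\ge G(b,h)$, then algorithm rank is well defined, and every admissible plan is $(a,b)$-covered by some $A_l$. If $b\le2$, there are at most $m$ stages.*

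**Proof.** Write $\sigma=\sigma(b,h)=h(b-1)/(h+b)$. Direct calculation gives

$$G(b,h)=\frac1\sigma+\frac{b-1}{1+\sigma},\qquad 1-\frac\sigma h=\frac{h+1}{h+b}\ge\frac1a,\tag{3}$$

where the inequality follows from (1). We prove by induction that

$$E_{l-1}\le\sigma\,IN(T_l).\tag{4}$$

This is clear for $l=1$. Suppose that it holds at stage $l$. Since $\rho_l\ge h$, Lemma 1(ii) shows that $T_l$ satisfies (2). Hence $S_l$ exists and $\pi(S_l)\ge\pi(T_l)$.

Moreover $r(S_l)\le\rho_l$. This follows from the choice of $T_l$ if $S_l$ is admissible, and from $\rho_l\ge h$ otherwise. Thus $IN(S_l)\ge IN(T_l)$, and (4) yields

$$E_{l-1}\le\frac{\sigma}{1+\sigma}\,E_l.\tag{5}$$

Also $E_{l-1}\le\sigma\pi(T_l)/h\le\sigma\pi(S_l)/h$, so (3) gives $aQ_l\ge\pi(S_l)$.

If there is a next stage, then $\pi(T_{l+1})>aQ_l\ge\pi(S_l)$. By the choice of $S_l$, the plan $T_{l+1}$ violates (2) at stage $l$. Since $S_l$ satisfies (2), we also have $Q_l\ge\rho_lE_l/b$. Therefore

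$$IN(T_{l+1})+E_{l-1}>\frac b{\rho_l}\,(aQ_l-E_{l-1})\ge aE_l-\frac bh\,E_{l-1}.$$

Using (5), the identity $(1+b/h)\sigma=b-1$, and (3), we obtain

$$IN(T_{l+1})>\left(a-\frac{b-1}{1+\sigma}\right)E_l\ge\frac{E_l}\sigma .$$

This proves (4) at stage $l+1$.

The profits $\pi(S_l)$ increase strictly, so the algorithm stops. Given an admissible plan $S$, let $l$ be the first index with $\pi(S)\le aQ_l$. Then $\pi(S)>aQ_{l-1}$, so $r(S)\le\rho_l$. By Lemma 1(i), $\pi(A_l)\ge Q_l$ and $r(A_l)\ge Q_l/E_l\ge\rho_l/b$. Thus $A_l$ $(a,b)$-covers $S$.

Finally, if $b\le2$ then $\sigma<1$, so $IN(S_l)>E_{l-1}\ge IN(A_{l-1})$. Each stage therefore adds a new site. □

Each stage optimizes one objective under a single side constraint twice, as in the constraint method discussed in [10]. We do not claim that these subproblems can be solved in polynomial time.

We now come to the main lower bound. For $b\le2$ it matches Theorem 3 as $h\to\infty$.

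**Theorem 4.** *Let $1<b\le2$, $1\le a<g(b)$ and $h>0$. There is an instance with one customer in which no ranking achieves $(a,b)$.*

**Proof.** Choose $\gamma$ and $\lambda$ with

$$a<\gamma,\qquad b\gamma<\lambda<b\,g(b)=b+\frac1{b-1}.$$

We define the fixed costs recursively. Write $E_i=f_1+\dots+f_i$, with $E_0=0$, and $s_i=E_{i-1}/f_i$. Put $f_1=1$ and, as long as $s_i\le b-1$, put

$$f_{i+1}=\lambda f_i-E_{i-1}=(\lambda-s_i)f_i>0 .$$

Then $s_{i+1}=(1+s_i)/(\lambda-s_i)$, so

$$s_{i+1}-s_i=\frac{1+s_i+s_i^2-\lambda s_i}{\lambda-s_i}.$$

For $0<s\le b-1\le1$ we have $1+s+1/s\ge b+1/(b-1)>\lambda$. The increment is therefore a positive continuous function of $s_i$ on $[0,b-1]$, and is bounded away from zero. Hence there is a first index $m$ with $s_m>b-1$, that is,

$$E_m>bf_m.\tag{6}$$

The instance has the sites $1,\dots,m$. We claim that

$$E_{i-1}+f_j>b\gamma^{\,j-i}f_i\qquad(1\le i<j\le m).\tag{7}$$

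For $j=i+1$ the left side equals $\lambda f_i$, so (7) holds. For $i<j<m$, we use $s_j\le b-1$ twice to get

$$f_{j+1}-\gamma f_j=(\lambda-s_j-\gamma)f_j\ge(\gamma-1)(b-1)f_j\ge(\gamma-1)E_{j-1}\ge(\gamma-1)E_{i-1}.$$

Thus $E_{i-1}+f_{j+1}\ge\gamma(E_{i-1}+f_j)$, and (7) follows by induction on $j$.

Now set $CI(\{i\})=M\gamma^i$. If $A$ has top site $j$, then as $M\to\infty$,

$$\pi(A)/M\to\gamma^j,\qquad r(A)/M\to\gamma^j/IN(A).$$

There are finitely many sets, and $\gamma>a$. So we can fix $M$ large enough that every singleton is admissible and that a set $A$ with top site $j$ can $(a,b)$-cover $\{i\}$ only if

$$j\ge i\quad\text{and}\quad IN(A)\le b\gamma^{\,j-i}f_i.\tag{8}$$

Suppose that a ranking achieves $(a,b)$. We show by induction that it is $1,2,\dots,m$. Assume that it begins with $1,\dots,i-1$ and continues with a site other than $i$. Its first $i-1$ prefixes have top site below $i$. Every later prefix contains $1,\dots,i-1$ and has a top site $j>i$, so its investment is at least $E_{i-1}+f_j$. By (7), no prefix satisfies (8), a contradiction.

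The only prefix with top site $m$ is therefore the set of all sites. By (6) and (8), it does not cover $\{m\}$. □

**Theorem 5.** *Let $\psi=1.7548\ldots$ be the real root of $\psi(\psi-1)^2=1$. For every $h>0$,*

$$\psi\le\alpha_1(h)\le\psi+\psi^2/h .$$

*Moreover, $\alpha_1(h)<2$ for $h\ge5$.*

**Proof.** The function $g$ is decreasing and $g(\psi)=\psi$. If $1<\alpha<\psi$, then $\alpha<g(\alpha)$, and Theorem 4 applies with $a=b=\alpha$. The upper bound follows from Theorem 3 and (1) with $b=\psi$.

Finally, $G(2,5)=119/60<2$. By continuity, $G(b,5)<2$ for some $b<2$, so $\alpha_1(5)<2$. The function $\alpha_1$ is nonincreasing. □

Thus, for $h\ge5$, at most $m$ nested plans have a better worst-case guarantee than the complete parametric list.

Theorems 3–5 remain true if covering is measured by the index $CI/IN=1+r$, which [10] uses for brevity. Indeed, $r(A)\ge r(S)/b$ implies $1+r(A)\ge(1+r(S))/b$, and the limits in the proof of Theorem 4 are unchanged.

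## 4. An illustrative example

Table 1 lists all plans of an instance with one customer and three sites. The fixed costs follow the recurrence of Theorem 4 with $\lambda=2.4$, after scaling and rounding. Let $h=5$.

**Table 1.** Plans of the example

| Plan | $CI$ | $IN$ | $\pi$ | $r$ |
|---|---|---|---|---|
| $\{1\}$ | 1000 | 10 | 990 | 99.0 |
| $\{2\}$ | 1550 | 24 | 1526 | 63.6 |
| $\{3\}$ | 2400 | 48 | 2352 | 49.0 |
| $\{1,2\}$ | 1550 | 34 | 1516 | 44.6 |
| $\{1,3\}$ | 2400 | 58 | 2342 | 40.4 |
| $\{2,3\}$ | 2400 | 72 | 2328 | 32.3 |
| $\{1,2,3\}$ | 2400 | 82 | 2318 | 28.3 |

The efficient plans are the three singletons. The parametric procedure finds all of them, with break points at $\theta=425/12$ and $\theta=275/7$. Nevertheless, no ranking achieves the factor $1.5$.

(i) Covering $\{1\}$ requires a rate of at least 66. So site 1 comes first.

(ii) Covering $\{2\}$ requires a profit above 1017 and a rate above 42. Among the sets containing site 1, only $\{1,2\}$ qualifies. So site 2 comes second.

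(iii) Covering $\{3\}$ requires a profit of at least 1568 and a rate above 32. None of $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$ qualifies.

## 5. Results for several rankings

We now allow $k$ alternative rankings. The upper bounds start from a list of plans that are well separated in both objectives.

**Lemma 6.** *Let $\beta>1$, and suppose that an admissible plan exists. There are admissible plans $T_1,\dots,T_N$ such that*

(i) *every admissible plan is $\beta$-covered by some $T_l$;*

(ii) *$\pi(T_{l+1})>\beta\pi(T_l)$ and $r(T_l)>\beta r(T_{l+1})$, and hence $IN(T_{l+1})>\beta^2IN(T_l)$;*

(iii) *if $r(T_N)\le\beta h$, then $T_N$ has the greatest profit of all admissible plans.*

**Proof.** Let $U_1$ be an admissible plan of greatest profit. As long as possible, let $U_{i+1}$ have the greatest profit among the plans of rate above $\beta r(U_i)$. Each admissible plan $S$ is $(1,\beta)$-covered by the first $U_i$ with $r(S)\le\beta r(U_i)$.

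Scan the $U_i$ in reverse order. Keep the first one scanned, and then keep a plan whenever its profit exceeds $\beta$ times that of the last plan kept. Call the kept plans $T_1,\dots,T_N$. They satisfy (ii). Each discarded plan is $(\beta,1)$-covered by the last plan kept before it, which gives (i). Finally, $r(U_i)>\beta h$ for $i\ge2$, which gives (iii). □

We deal these plans to the $k$ rankings in rotation, setting

$$A_l=T_l\cup T_{l-k}\cup T_{l-2k}\cup\cdots .$$

The sets $A_l$ form $k$ nested families. By (ii), the earlier investment $B_l=IN(T_{l-k})+IN(T_{l-2k})+\cdots$ satisfies

$$B_l\le\frac{IN(T_l)}{\beta^{2k}-1}.\tag{9}$$

**Theorem 7.** *For all $k\ge1$ and $h>0$, every instance has $k$ rankings that achieve the factor*

$$\bigl[e(2k+1)(1+1/h)\bigr]^{1/(2k)}$$

*in both objectives. Conversely, if $\alpha>1$ and*

$$\alpha^{2k}(\alpha-1)<1+\alpha/h,\tag{10}$$

*then there is an instance with one customer and $k+1$ sites in which no $k$ rankings achieve $(\alpha,\alpha)$.*

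**Proof.** Take $d=1+1/(2k)$ and $\beta^{2k}=(2k+1)(1+1/h)$. Then $1/(\beta^{2k}-1)=\sigma(d,h)$. By (9) and Lemma 1, $A_l$ $d$-covers $T_l$. So the factor $d\beta$ is achieved, and $d^{2k}<e$.

For the converse, choose $\beta>\alpha$ with $\beta^{2k}(\alpha-1)<1+\alpha/h$. Take sites $i=0,\dots,k$ with profits $\pi_i=\beta^i$, rates $r_i=h\beta^{k-i}$ and fixed costs $f_i=\beta^{2i-k}/h$. All singletons are admissible. A set with top site $j$ has profit at most $\pi_j$ and rate at most $r_j$. It can therefore $\alpha$-cover $\{i\}$ only if $j=i$.

Suppose that $k$ rankings achieve $(\alpha,\alpha)$. Then two singletons $\{i\}$ and $\{j\}$, with $i<j$, are covered by prefixes of the same ranking. The prefix covering $\{i\}$ contains $i$ but not $j$. So the prefix $A$ covering $\{j\}$ contains both, and

$$\frac{r_j}\alpha\le r(A)\le\frac{\pi_j-f_i}{f_j+f_i}.$$

By the equivalence in Lemma 1(ii),

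$$\alpha-1\ge\frac{f_i}{f_j}+\alpha\frac{f_i}{\pi_j}\ge\frac{f_0}{f_k}+\alpha\frac{f_0}{\pi_k}=\beta^{-2k}\left(1+\frac\alpha h\right).$$

This contradicts the choice of $\beta$. □

In particular, without a hurdle rate no fixed number of rankings has a finite guarantee. For any $h>0$, on the other hand, the number of rankings needed for a given accuracy is bounded independently of the instance.

**Corollary 8.** *Let $K(\varepsilon,h)$ be the least number of rankings that suffices to achieve $(1+\varepsilon,1+\varepsilon)$ in every instance. As $\varepsilon\to0$, uniformly in $h>0$,*

$$K(\varepsilon,h)=\frac{1+o(1)}{2\varepsilon}\,\ln\frac{1+1/h}{\varepsilon}.$$

**Proof.** Let $L=\ln((1+1/h)/\varepsilon)$, so that $L\ge\ln(1/\varepsilon)$. If $k$ rankings always suffice, then (10) fails at $\alpha=1+\varepsilon$, and hence $2k\ln(1+\varepsilon)\ge L$.

Conversely, take $k=\lceil(L+\ln L+2)/(2\ln(1+\varepsilon))\rceil$. For $\varepsilon$ below an absolute constant, $(2k+1)\varepsilon\le2L$. Then

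$$\ln\bigl[e(2k+1)(1+1/h)\bigr]\le1+\ln(2L)+L\le2k\ln(1+\varepsilon),$$

and Theorem 7 applies. □

At low hurdle rates, the lower bound in Theorem 7 has the correct leading constant. To show this we must treat the last plan of the list separately.

**Theorem 9.** *For every fixed $k\ge1$, $\alpha_k(h)=(1+o(1))\,h^{-1/(2k)}$ as $h\to0$.*

**Proof.** Every $\alpha>1$ with $\alpha^{2k}\le1/h$ satisfies (10), which gives the lower bound.

For the upper bound, fix $1<d<2$ and put $C=2/(d-1)$ and $\beta=(1+d/h)^{1/(2k)}$. As $h\to0$ we have $\beta\to\infty$ and $\beta h\to0$. So we may assume that

$$\beta\ge C^2,\qquad \beta Ch\le1 .$$

We show that the factor $d\beta$ can be achieved. The theorem then follows by letting $d$ tend to 1.

Take the plans of Lemma 6 and the sets $A_l$. Inequality (9) reads $B_l\le(h/d)\,IN(T_l)$, and

$$\sigma(d,Ch)=\frac{2h}{Ch+d}\ge\frac hd .$$

Hence $A_l$ $d$-covers $T_l$ whenever $r(T_l)\ge Ch$. This includes every $l<N$, since then $r(T_l)>\beta h$. It remains to deal with $T_N$.

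**Case 1:** $N=1$ or $r(T_N)\ge Ch$. Then $A_N$ $d$-covers $T_N$ as well, and we are done.

**Case 2:** $N\ge2$ and $\pi(T_N)\ge C\beta\,\pi(T_{N-1})$. Then $IN(T_N)\ge C\beta^2IN(T_{N-1})$, so (9) improves to

$$\frac{B_N}{IN(T_N)}\le\frac h{Cd}=\frac{h(d-1)}{2d}\le\sigma(d,h).$$

Again $A_N$ $d$-covers $T_N$.

**Case 3:** $N\ge2$, $r(T_N)<Ch$ and $\pi(T_N)<C\beta\,\pi(T_{N-1})$. By Lemma 6(iii), $T_N$ has the greatest admissible profit. Let $\mathcal R$ be the set of admissible plans that are not $\beta$-covered by any of $T_1,\dots,T_{N-1}$. It contains $T_N$.

Every $S\in\mathcal R$ is $\beta$-covered by $T_N$, so $r(S)\le\beta r(T_N)<r(T_{N-1})$. Since $T_{N-1}$ does not $\beta$-cover $S$, it follows that

$$\pi(S)>\beta\pi(T_{N-1})>\pi(T_N)/C .$$

Let $T$ have the highest rate in $\mathcal R$. Then $T$ $(C,1)$-covers every member of $\mathcal R$.

Replace $T_N$ by $T$ in the definition of $A_N$. This leaves the other sets $A_l$ unchanged. For $1\le j<N$ we have $\pi(T_{N-j})<\beta^{-j}\pi(T)$ and $r(T_{N-j})>\beta^jh$. Therefore

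$$B_N\le\frac{\pi(T)}{h(\beta^{2k}-1)}=\frac{\pi(T)}d .$$

Also $r(T)\le\beta Ch\le1$, so $B_N\le IN(T)$. Since $1-1/d\ge1/C$, Lemma 1(i) shows that the new $A_N$ $(C,2C)$-covers $T$. It thus $(C^2,2C)$-covers every member of $\mathcal R$, and both factors are at most $\beta$. All other admissible plans are $d\beta$-covered by $A_1,\dots,A_{N-1}$. □

## 6. Conclusion

The monotonicity found by Myung, Kim and Tcha can be strengthened to inclusion only at a price, which we have determined in three limits. At high hurdle rates, one ranking achieves a factor tending to $\psi$, below the factor 2 of the parametric list, and nothing smaller can be guaranteed. At low hurdle rates, the best factor for $k$ rankings grows as $h^{-1/(2k)}$. For high accuracy, Corollary 8 gives the number of rankings required.

The upper bounds use only that fixed costs are additive and that opening a further site cannot reduce $CI$. They therefore hold for capacitated and multicommodity models with these two properties.

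We have not determined $\alpha_1(h)$ exactly for intermediate $h$, the limiting trade-off between the two factors when $b>2$, or the limit of $\alpha_k(h)$ as $h\to\infty$ for fixed $k\ge2$. Our lower bounds also use fixed costs of different sizes, and smaller factors may be possible when those costs are nearly equal.

## References

[1] A. Arutyunova and H. Röglin, "The price of hierarchical clustering", *Proceedings of ESA*, 2022.

[2] C. Bazgan, S. Ruzika, C. Thielen and D. Vanderpooten, "The power of the weighted sum scalarization for approximating multiobjective optimization problems", *Theory of Computing Systems* 66 (2022) 395–415.

[3] A. Bernstein, Y. Disser, M. Groß and S. Himburg, "General bounds for incremental maximization", *Mathematical Programming* 191 (2022) 953–979.

[4] J. Brimberg, P. Hansen, G. Laporte, N. Mladenović and D. Urošević, "The maximum return-on-investment plant location problem with market share", Les Cahiers du GERAD G-2005-25, 2005.

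[5] M. Chrobak, C. Kenyon, J. Noga and N.E. Young, "Incremental medians via online bidding", *Algorithmica* 50 (2008) 455–478.

[6] Y. Disser, M. Klimm, K. Schewior and D. Weckbecker, "Incremental maximization via continuization", *Proceedings of ICALP*, 2023.

[7] C. Glaßer, C. Reitwießner, H. Schmitz and M. Witek, "Approximability and hardness in multi-objective optimization", *Proceedings of Computability in Europe*, 2010.

[8] G. Lin, C. Nagarajan, R. Rajaraman and D.P. Williamson, "A general approach for incremental approximation and hierarchical clustering", *SIAM Journal on Computing* 39 (2010) 3633–3669.

[9] R.R. Mettu and C.G. Plaxton, "The online median problem", *SIAM Journal on Computing* 32 (2003) 816–832.

[10] Y.-S. Myung, H. Kim and D. Tcha, "A bi-objective uncapacitated facility location problem", *European Journal of Operational Research* 100 (1997) 608–616.

[11] C.H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources", *Proceedings of FOCS*, 2000, 86–92.

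[12] C.G. Plaxton, "Approximation algorithms for hierarchical location problems", *Journal of Computer and System Sciences* 72 (2006) 425–443.
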